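# Coherence versus Repetition in Estimating the Quantum Hockey-Stick Divergence, Fidelity and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device with limited coherence can process only $k$ copies of unknown states before it measures, and must make up the difference by repetition. We determine the resulting sample complexity for the hockey-stick divergence, trace distance, fidelity and von Neumann entropy of rank-$r$ states in dimension $d$. At fixed accuracy our bounds are tight up to constant factors in the exponent and cover all adaptive protocols. There are three regimes. Below a threshold $k\asymp r^{1/3}$, the cost is $d^{\Theta(1)}$. From there up to $k=r^{2/3}$, the best dimension-independent cost stays on a plateau $\exp\widetilde\Theta(r^{1/3})$. Beyond the plateau it is $r^{\Theta(1)}\exp\Theta((r^2/k)^{1/4})$. A cost polynomial in $r$ therefore requires $k=\Omega(r^2/\ln^4r)$, and for the trace distance this order of $k$ already suffices with no repetition. For the hockey-stick divergence we also determine the dependence on the accuracy, up to logarithms in the exponent.

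## I. Introduction

The hockey-stick divergence $E_t(\rho\|\sigma)=\operatorname{Tr}(\rho-t\sigma)_+$ governs binary hypothesis testing and quantum differential privacy, and equals the trace distance at $t=1$. Liu and Shi [1] proposed to estimate it by a regularized Monte-Carlo method on shallow circuits (RMSC), which replaces one long coherent computation by many short ones. They ask what sample complexity circuits of limited depth can achieve, and they describe their method as one point on a trade-off frontier. They do not determine the frontier.

Its two ends have been studied. With unrestricted joint measurements, $O(r^2/\varepsilon^2)$ copies suffice for the trace distance and fidelity of rank-$r$ states [2]. The optimal number for the trace distance is now known, and is $\Theta(r^2/\ln^4r)$ at fixed accuracy [3,4]. With single-copy measurements, even low moments cost a power of the dimension [5,6]. Between these ends, trade-offs are known for tomography [7,8] and for testing and purity estimation [9]. Ye, Liu and Deng showed that $k$-copy protocols cannot cheaply distinguish two low-rank spectra whose first $k$ moments coincide [10]. These results leave the question of Ref. [1] open: *if each run can use only $k$ copies coherently, how many copies are needed in total?*

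We answer it for every $k$, $r$ and $d$, up to polynomial factors at fixed accuracy. A dimension-independent cost becomes possible at $k\asymp r^{1/3}$, far below the rank. Yet it remains superpolynomial until $k$ reaches the order of the entire optimal sample size for the trace distance. Fidelity and entropy obey the same law.

The upper bound comes from an observable that estimates $\det(I+s\tau)$ with small relative variance for every state $\tau$. Two analytic continuations turn these determinants into the divergence. The lower bound comes from a path of rank-$r$ states that preserves about $r^{1/3}$ moments while changing the divergence by a constant.

Section II defines the model. Section III gives the estimator and the theorems, Section IV compares them with earlier work, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

*Notation.* The threshold $t\ge1$ is fixed. The positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $t$. The states $\rho,\sigma$ act on $\mathbb C^d$ and have rank at most $r$. We write
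$$H=\rho-t\sigma,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad S(\rho)=-\operatorname{Tr}\rho\ln\rho .$$
The projector onto the antisymmetric subspace of $j$ copies is $\Pi_j$. It satisfies $\operatorname{Tr}(\Pi_jX^{\otimes j})=e_j(X)$, the $j$th elementary symmetric polynomial of the eigenvalues of $X$. For a state, $e_j\le1/j!$. If $A$ is a permutation-symmetric operator on $j\le k$ copies, $\mathcal U(A)$ denotes its average over all $j$-subsets of $k$ copies.

*Protocols.* A *$k$-copy protocol* is a sequence of runs. Each run takes at most $k$ fresh copies, each of $\rho$ or of $\sigma$, and applies an arbitrary joint measurement. All choices may depend on earlier outcomes and on random bits, but only classical information passes between runs. The *cost* is the worst-case total number of copies. Let $N=N(d,r,k,\varepsilon)$ be the least cost of estimating the quantity in question to within $\varepsilon$, with probability at least $2/3$. An RMSC circuit loads one copy per step, so there $k$ is the number of steps.

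*The frontier exponent.* For $0<h\le r$ put $\kappa=(rh^2)^{1/3}$ and
$$
\Phi_h(r,k)=\begin{cases}
\infty, & k<\kappa,\\
\kappa\ln(e\kappa^2/k), & \kappa\le k\le\kappa^2,\\
h\,(r^2/k)^{1/4}, & \kappa^2\le k\le r^2,\\
h\,(r^2/k)^{1/2}, & k\ge r^2 .
\end{cases}\tag{1}
$$
We only use this with $\kappa\geq2$. The finite branches agree at their common endpoints, and $\Phi_h$ is nonincreasing in $k$. The parameter $h$ is an inverse accuracy. We use the two values
$$h_-=\frac{c_0}{\varepsilon\ln(1/\varepsilon)},\qquad h_+=\frac{C_0\ln^2(1/\varepsilon)}{\varepsilon}.$$
Throughout, we assume $\varepsilon\le\varepsilon_0$ and $h_+\le r\le d$. The constants $c_0,C_0,\varepsilon_0$ depend only on $t$ and are fixed by the proofs.

## III. Algorithm and main theorems

**Theorem 1 (performance guarantee).** If $\Phi_{h_+}(r,k)<\infty$, a nonadaptive $k$-copy protocol estimates $E_t(\rho\|\sigma)$ to within $\varepsilon$, with probability at least $2/3$, at cost at most
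$$r^C\exp\big(C\,\Phi_{h_+}(r,k)\big).$$
For $k\le r^2$ the same bound holds for $F(\rho,\sigma)$ and $S(\rho)$.

The proof is in Appendix 2. For $k\le r^2$ the estimator has three steps.

*Step 1: determinants of mixtures.* A coin flip prepares a copy of $\tau_a=a\rho+(1-a)\sigma$. On $k$ such copies we measure
$$\widehat D(s)=\sum_{j=0}^{J}s^j\,\mathcal U(\Pi_j).\tag{2}$$
This observable is central in the group algebra of the symmetric group, so weak Schur sampling measures it. Its mean is close to $\det(I+s\tau_a)$. Its relative variance is bounded for $s\lesssim\sqrt k$, whatever the dimension and spectrum.

*Step 2: continuation in the scale.* Eigenvalues of size $1/r$ are resolved at $s\asymp r$, outside the measured range. However, all zeros of the determinant lie on the negative axis. Precision $e^{-\ell}$ on $[0,s_0]$ therefore controls the spectrum up to $s\asymp s_0\ell^2$. With $s_0\asymp\sqrt k$ this gives the fourth root in Eq. (1). With $s_0\asymp\ell$ it gives the cube root.

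*Step 3: continuation in the mixing weight.* Step 2 yields regularized entropies of the mixtures. Continued to a negative mixing weight, the entropy acquires an imaginary part that determines $E_t$. This is a quantitative inverse of the link between entropy and hockey-stick divergences found by Frenkel [11] and developed in Ref. [12].

> **Algorithm 1** (for $\kappa\le k\le r^2$, with $h=h_+$)
>
> 1. Set $s_0=\frac16\max\{\sqrt k,\kappa\}$, $J=\lceil6s_0\rceil$, $\ell=\min\{\kappa,h(r^2/k)^{1/4}\}$ and $\delta=2^{-\ell}$.
> 2. Cover $(s,a)\in[0,s_0]\times[0,1]$ by a grid with mesh $\delta$ in $s$ and $\delta/s_0$ in $a$. Let $M$ be its size.
> 3. At each grid point, let $\overline D$ be the average of $\lceil3Me^{2\Phi_h}/\delta^2\rceil$ measurements of $\widehat D(s)$ on $\tau_a^{\otimes k}$.
> 4. Find states $\rho',\sigma'$ of rank at most $r$ whose determinants $D'=\det(I+s\tau'_a)$ satisfy $|\overline D-D'|\le2\delta D'$ at every grid point. Output $E_t(\rho'\|\sigma')$, or $0$ if there is no such pair.

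Steps 2 and 3 show that every pair accepted in line 4 has nearly the correct divergence. For $k>r^2$ we instead estimate $\det(I+iyH)$ with a signed version of Eq. (2).

**Theorem 2 (lower bound).** Every $k$-copy protocol that estimates $E_t$ to within $\varepsilon$, with probability at least $2/3$, has cost at least
$$c\min\big\{\sqrt d,\ r+\exp\big(\tfrac14\Phi_{h_-}(r,k)\big)\big\}.$$
The same holds for $F$ and $S$, with $h_-$ replaced by a positive constant.

The proof is in Appendix 3. Single-copy tomography has cost polynomial in $d/\varepsilon$, and $1/\varepsilon\le d$ under our assumptions. Combining this with Theorems 1 and 2 gives the main result.

**Theorem 3 (the frontier).** For the hockey-stick divergence and every $k\ge1$,
$$c\min\{\ln d,\ \ln r+\Phi_{h_-}(r,k)\}\ \le\ \ln N\ \le\ C\min\{\ln d,\ \ln r+\Phi_{h_+}(r,k)\}.$$
For fidelity and entropy the same holds for $k\le r^2$, with $h_-$ replaced by a positive constant.

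At fixed accuracy both $h_-$ and $h_+$ are constants. All the quantities then follow Table I.

**Table I.** The frontier at fixed accuracy. The constants depend on $t$ and $\varepsilon$.

| Copies per run | Order of $\ln N$ |
|---|---|
| $k\le cr^{1/3}$ | $\ln d$ |
| $Cr^{1/3}\le k\le r^{2/3}$ | $\min\{\ln d,\ r^{1/3}\ln(er^{2/3}/k)\}$ |
| $k\ge r^{2/3}$ | $\min\{\ln d,\ \ln r+(r^2/k)^{1/4}\}$ |

Two consequences can be read off from Eq. (1).

**Corollary 1 (cube-root threshold).** The least $k$ for which $E_t$ can be estimated at a cost independent of $d$ is $(r/\varepsilon^2)^{1/3}$, up to powers of $\ln(1/\varepsilon)$. At fixed accuracy it is $\Theta(r^{1/3})$ for each of $E_t$, $F$ and $S$.

**Corollary 2 (polynomial cost).** Fix $\varepsilon$, and let $r\to\infty$ with $\ln d/\ln r\to\infty$. For each of $E_t$, $F$ and $S$, we have $N=r^{O(1)}$ if and only if $k=\Omega(r^2/\ln^4r)$.

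## IV. Comparison and performance

*Unrestricted measurements.* Wang [3] and Chen, Gao and Wang [4] showed that a single run on $\Theta(r^2/\ln^4r)$ copies is necessary and sufficient for the trace distance. By Corollary 2, in large dimension, polynomially many adaptive repetitions shorten this run by at most a constant factor.

The exponents in the last two branches of Eq. (1) already occur in the variance analysis of Ref. [4], which also uses quantum U-statistics [13]. That estimator begins with tomography, and removes the dependence on $d$ through the dimension reduction of Ref. [2], which acts jointly on all copies. It is therefore not a dimension-independent $k$-copy protocol. Its degree bound, $O(\sqrt r/\varepsilon)$, also lies above the cube-root threshold.

*Restricted measurements.* Ref. [10] proves a lower bound $\Omega(\sqrt d/(r\sqrt{\ln r}))$ for distinguishing spectra that agree in all the moments a run can see. Theorem 2 also covers runs much longer than the number of matched moments, and the matching upper bound shows that its hard instances are optimal. Lemma 4 uses the one-sided likelihood method of Refs. [5,10]. It applies to Haar-rotated states of any rank, the case asked about in Ref. [10]. Differentiating along a moment-preserving path is an idea used by Z. Liu [6] for a fixed number of moments and single-copy measurements.

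*Consequences for RMSC.* The regularization gap of Ref. [1] is at most $r\sqrt\eta$ for rank-$r$ states, so $\eta\asymp r^{-2}$ suffices at fixed accuracy. Theorem 1 of Ref. [1] would then give polynomial cost with $\widetilde O(r^{3/2})$ steps per run. This cannot hold: Theorem 2 forces cost $\exp\widetilde\Omega(r^{1/8})$ at that depth when $d$ is large. The claimed total also conflicts with Ref. [3].

The error budget in Ref. [1] omits the second-order error of each partial-SWAP step. Including it makes the number of steps quadratic in the evolution time [14], which gives $\widetilde O(r^2)$ steps. Corollary 2 shows that this corrected depth is optimal up to logarithms among polynomial-cost methods that load one copy per step.

## V. Conclusion

We have determined how the cost of estimating hockey-stick divergences, fidelity and entropy depends on the number of copies processed coherently. Repetition can replace coherence down to $k\asymp r^{1/3}$, but its price is a stretched exponential.

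The results have three limitations. They determine $\ln N$ up to constants, so they do not identify the power of $d$ in the dimension-dependent regime. They count copies only, and we give no running-time bound for the classical fit. Finally, Algorithm 1 holds $k$ copies at once. We do not know whether a circuit with only two state registers attains the same frontier.

## Appendix: Detailed proofs

### 1. Auxiliary lemmas

We use three known results.

**(F1) Variance of U-statistics** ([13]; in this form, [4, Lemma 4.1]). Let $A_j$ be symmetric Hermitian operators on $j$ copies, for $j\le J\le k$. In the state $\omega^{\otimes k}$, the variance of $\sum_j\mathcal U(A_j)$ is at most
$$\sum_{l=1}^J\binom kl^{-1}\operatorname{Tr}(\omega^{\otimes l}B_l^2),\qquad B_l=\sum_{j=l}^J\binom jl\operatorname{Tr}_{l+1,\dots,j}\big[A_j(I\otimes\omega^{\otimes(j-l)})\big].$$

**(F2) Two-constants theorem** [15]. Let $f$ be analytic with $|f|\le1$ in a domain, and let $|f|\le\mu\le1$ on a boundary arc. Then $|f(z)|\le\mu^{\varpi(z)}$, where $\varpi$ is the harmonic measure of the arc. In particular, if $f$ is analytic with $|f|\le1$ for $\operatorname{Re}z>0$, and $|f|\le\mu$ on $(0,1]$, then
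$$|f(x)|\le\mu^{2/(\pi x)}\qquad(x\ge1).\tag{3}$$
Indeed, $\sqrt{z^2-1}$ maps the half-plane slit along $(0,1]$ onto a half-plane. It shows that the slit has harmonic measure $\frac2\pi\arcsin(1/x)$ at $x$.

**(F3) Bombieri's inequality** [16]. Homogeneous holomorphic polynomials $f,g$ in i.i.d. centered complex Gaussians satisfy $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$.

We also use $n(n-1)\cdots(n-l+1)\ge(n/e)^l$ for $l\le n$.

*The determinant observable.*

**Lemma 1.** (a) Let $\tau$ be a state, $s\geq0$, $6s\le J\le k$ and $D=\det(I+s\tau)$. On $\tau^{\otimes k}$, the observable (2) has mean in $[(1-2^{-J})D,D]$ and variance at most $D^2\sum_{l=1}^J(es^2/k)^l$.

(b) Let $k\ge2r$, $0\le y\le\sqrt k/(6t)$ and $D=\det(I+iyH)$. Put
$$\omega=\tfrac12\big(|0\rangle\langle0|\otimes\rho+|1\rangle\langle1|\otimes\sigma\big),\qquad Z=\operatorname{diag}(2,-2t).$$
On $\omega^{\otimes k}$, the real and imaginary parts of $\sum_{j=0}^{2r}(iy)^j\,\mathcal U(Z^{\otimes j}\otimes\Pi_j)$ have means $\operatorname{Re}D$ and $\operatorname{Im}D$, and variances at most $|D|^2$.

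**Proof.** Let $X$ be Hermitian with eigenvalues $\lambda$. For a set $L$ of indices, let $|L\rangle$ be the normalized wedge product of the corresponding eigenvectors. For $|T|=j$,
$$|T\rangle=\binom jl^{-1/2}\sum_{L\subseteq T,\ |L|=l}\pm|L\rangle|T\setminus L\rangle .$$
Since $\Pi_j=\sum_T|T\rangle\langle T|$, it follows that
$$\binom jl\operatorname{Tr}_{l+1,\dots,j}\big[\Pi_j(I\otimes X^{\otimes(j-l)})\big]=\sum_{|L|=l}e_{j-l}(\lambda_{L^c})\,|L\rangle\langle L|.\tag{4}$$

(a) The mean is $\sum_{j\le J}s^je_j(\tau)$. Because $e_{J+1+j}\le e_{J+1}e_j$, the omitted terms sum to at most $Ds^{J+1}/(J+1)!\le2^{-J}D$. By Eq. (4), $0\le B_l\le s^lD\,\Pi_l$. Hence $\operatorname{Tr}(\tau^{\otimes l}B_l^2)\le s^{2l}D^2/l!$, and (F1) gives the variance bound.

(b) Restrict to the joint support of $\rho$ and $\sigma$. Its dimension is at most $2r$, so no terms are lost by stopping at $j=2r$. Tracing out the flag of $Z\omega$ gives $H$, which yields the means. By Eq. (4), $B_l$ is the real or imaginary part of
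$$(iy)^lZ^{\otimes l}\otimes\sum_{|L|=l}\ \prod_{n\notin L}(1+iy\lambda_n)\,|L\rangle\langle L|.$$
Every factor $1+iy\lambda_n$ has modulus at least one. Thus $B_l^2\le(2ty)^{2l}|D|^2\,I\otimes\Pi_l$. By (F1) the variance is at most $|D|^2\sum_{l\ge1}(e/9)^l\le|D|^2$. ∎

*Continuation in the scale.* For a state $\tau$ with eigenvalues $\lambda_n$, put $L_\tau(s)=\ln\det(I+s\tau)$ and
$$G_\tau(s)=\sum_n\lambda_n\int_0^1\ln(1+vs\lambda_n)\,dv=\frac1s\operatorname{Tr}\big[(I+s\tau)\ln(I+s\tau)\big]-1.\tag{5}$$

**Lemma 2.** Suppose $|L_\tau-L_{\tau'}|\le\delta<1$ on $[0,s_0]$. Let $R\ge s_0$ and $\mu=\delta^{\sqrt{s_0/R}/\pi}$. If $\mu\le\frac12$, then $|G_\tau-G_{\tau'}|\le5\mu$ on $[0,R]$.

**Proof.** Let $g=G_\tau-G_{\tau'}$. Differentiation gives $\frac{d}{ds}G_\tau(s)=(s-L_\tau(s))/s^2\in[0,\frac12]$. So on $[0,s_0]$,
$$|g|\le\int_0^\infty\min\{\tfrac12,\delta/s^2\}\,ds=\sqrt{2\delta}\le5\mu .$$
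By the first formula in Eq. (5), $G_\tau$ is analytic off the negative axis. Its imaginary part lies in $[0,\pi]$ in the upper half-plane and in $[-\pi,0]$ in the lower one. Hence $|\operatorname{Im}g|\le\pi$.

Since $|\tanh w|\le1$ for $|\operatorname{Im}w|\le\pi/4$, the function $f(z)=\tanh(g(s_0z^2)/4)$ is bounded by one for $\operatorname{Re}z>0$. On $(0,1]$ it is bounded by $\sqrt\delta$. Equation (3) gives $|\tanh(g(s)/4)|\le\mu$ for $s_0\le s\le R$, and so $|g(s)|\le5\mu$. ∎

*Continuation in the mixing weight.*

**Lemma 3.** Let $(\rho,\sigma)$ and $(\rho',\sigma')$ each have a joint support of dimension at most $q$. Suppose $|G_{\tau_a}(s)-G_{\tau'_a}(s)|\le\xi\le1/t$ for all $a\in[0,1]$ and $0\le s\le qt$. Then for $0<\gamma\le\frac12$,
$$|E_t(\rho\|\sigma)-E_t(\rho'\|\sigma')|\le3(t\xi)^{\gamma/16}+C\gamma\ln(1/\gamma).$$

**Proof.** Regard both pairs as states on $\mathbb C^q$. Put $A=\rho+I/q$ and $B=t\sigma+I/q$, so that $A-B=H$. Primes denote the same objects for the second pair.

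For $\operatorname{Im}u>0$ the eigenvalues of $A+uB$ lie in the upper half-plane, because $B>0$. Define
$$W(u)=\operatorname{Tr}\big[(A+uB)\ln(A+uB)\big],$$
with arguments in $[0,\pi]$. This function is analytic in the upper half-plane and continuous on its closure. Factoring out $u$ gives, as $|u|\to\infty$,
$$W(u)=\operatorname{Tr}(A+uB)\ln u+u\operatorname{Tr}B\ln B+O(1).$$
The first term is the same for both pairs. With $b=\operatorname{Tr}B\ln B-\operatorname{Tr}B'\ln B'$, the function $\Psi(u)=W(u)-W'(u)-bu$ is therefore bounded.

For $u\ge0$ we have $A+uB=\beta(I+s\tau_a)$, where
$$a=\frac1{1+ut},\qquad\beta=\frac{1+u}q,\qquad s=\frac{1+ut}{\beta}\le qt .$$
By Eq. (5), $W(u)=\operatorname{Tr}(A+uB)\ln\beta+(1+ut)(G_{\tau_a}(s)+1)$. Hence $|W-W'|\le(1+ut)\xi$. Letting $u\to\infty$ gives $|b|\le t\xi$, so $|\Psi|\le3t\xi$ on $[0,1]$.

On the real axis, $\operatorname{Im}\Psi(-v)=-\pi\Delta(v)$, where
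$$\Delta(v)=\operatorname{Tr}(A-vB)_+-\operatorname{Tr}(A'-vB')_+ .$$
The function $\Delta$ vanishes for $v\le0$, is bounded by $\operatorname{Tr}A=2$, and is $(1+t)$-Lipschitz. We must bound $|\Delta(1)|$. The Poisson formula gives $|\operatorname{Im}\Psi|\le2\pi$ throughout the half-plane, and
$$\Big|\Delta(1)+\frac1\pi\operatorname{Im}\Psi(-1+i\gamma)\Big|\le\int_{\mathbb R}\frac{\gamma\min\{4,(1+t)|x|\}}{\pi(x^2+\gamma^2)}\,dx\le C\gamma\ln\frac1\gamma .$$

Apply (F2) to $f=\tanh(\Psi/8)$, which is bounded by one, and by $t\xi$ on $[0,1]$. The harmonic measure of $[0,1]$ at $-1+i\gamma$ is at least $\gamma/(5\pi)$. Thus $|f(-1+i\gamma)|\le(t\xi)^{\gamma/16}$. If this bound is at most $\frac12$, then $|\Psi(-1+i\gamma)|\le9(t\xi)^{\gamma/16}$ and the claim follows. Otherwise the claim is trivial. ∎

*Independent runs.*

**Lemma 4.** Let $\rho,\sigma$ be states on $\mathbb C^q$, and let $V:\mathbb C^q\to\mathbb C^d$ be a Haar-random isometry. Apply a protocol of cost $N\le\sqrt d$ to $V\rho V^\dagger$ and $V\sigma V^\dagger$. Drawing a new $V$ for each run changes the distribution of the transcript by at most $2N^2/d$ in total variation.

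**Proof.** Let $\Gamma$ be an independent $d\times d$ matrix of i.i.d. complex Gaussians of variance $1/d$. Then $Y=\Gamma V$ also has i.i.d. Gaussian entries. For a state $\omega$ on $n\le N$ copies, put
$$\mathcal H(\omega)=\mathbb E\,V^{\otimes n}\omega V^{\dagger\otimes n},\qquad\mathcal G(\omega)=\mathbb E\,Y^{\otimes n}\omega Y^{\dagger\otimes n}.$$
By Schur–Weyl duality, $\mathcal H(\omega)$ is a linear combination of permutations, so it commutes with $\Gamma^{\otimes n}$ and its adjoint. Wick's formula gives
$$\mathcal G(\omega)=\mathcal H(\omega)\,\Omega,\qquad\Omega=\mathbb E(\Gamma\Gamma^\dagger)^{\otimes n}=\sum_{\pi\in S_n}d^{\,\mathrm{cycles}(\pi)-n}\pi ,$$
and the two factors commute. As in Ref. [17], $\|\Omega-I\|\le\prod_{j<n}(1+j/d)-1\le n^2/d$. So each of $\mathcal H(\omega)$ and $\mathcal G(\omega)$ is at least $1-n^2/d$ times the other.

Fix a transcript. Its $j$th run has an input $\omega_j$ on $k_j$ copies and a measurement operator $M_j\ge0$. The function
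$$P_j(Y)=\operatorname{Tr}\big(M_jY^{\otimes k_j}\omega_jY^{\dagger\otimes k_j}\big)$$
is a sum of squared moduli of homogeneous polynomials in $Y$. The comparison above and (F3) give
$$\mathbb E\prod_jP_j(V)\ge\Big(1-\frac{N^2}d\Big)\prod_j\mathbb EP_j(Y)\ge\Big(1-\frac{2N^2}d\Big)\prod_j\mathbb EP_j(V),$$
where we used $\sum_jk_j^2\le N^2$. This pointwise inequality between the two transcript distributions proves the lemma. ∎

*A moment-preserving path.* We write $f[y_0,\dots,y_K]$ for a divided difference.

**Lemma 5.** Let $\nu\ge1$, and let $J\ge2$ and $m\ge K:=J+4$ be integers with $J^3\le m\nu^2$. There is a smooth path $(X_s)_{0\le s\le T}$ of diagonal matrices of size $q\lesssim m$ with the following properties. The eigenvalues $x_0<\dots<x_K$ have constant multiplicities $m_j$, and $m_p=m$ for some index $p$. Moreover:

1. $\sum_jm_j\dot x_jP(x_j)=0$ for every polynomial $P$ of degree less than $K$. Also $\operatorname{Tr}X_s$ is a constant at most $\frac12$, and $\int_0^T\sum_jm_j|\dot x_j|\,ds\lesssim1$.
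2. $x_j\gtrsim1/m$ and $|x_j-x_p|\lesssim m^{-1}\max\{J/\nu,J^2/\nu^2\}$.
3. Put $\rho_s=X_s\oplus(1-\operatorname{Tr}X_s)$. There is a state $\sigma=\alpha I_q\oplus(1-q\alpha)$ with
$$|E_t(\rho_T\|\sigma)-E_t(\rho_0\|\sigma)|\gtrsim\frac1{\nu\ln(2\nu)}.$$
If $\nu=1$, then $S(\rho_s)$ and $F(\rho_s,\sigma)$ also differ by $\gtrsim1$ between $s=0$ and $s=T$.

**Proof.** *Nodes.* Let $p=\lfloor\min\{\nu,J/2\}\rfloor$ and $z(\vartheta)=J^2\sin^2(\vartheta/2)$. Take the Chebyshev nodes $z(\pi j/J)$ for $0\le j\le J$. Add four extra nodes $z(\pi(p+l/5)/J)$ for $l=1,\dots,4$. List all the nodes as $w_0<\dots<w_K$, and note that $w_p\lesssim p^2$.

Put $g_j=1+\min\{j,K-j\}$. The identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ gives $w_{j+1}-w_j\asymp g_j$. Summing these gaps,
$$|w_i-w_j|\asymp|i-j|\,(g_j+|i-j|).\tag{6}$$
Put $n_j=1+|w_j-w_p|/p$. Since $g_p=p+1\le g_j+|j-p|$, we obtain
$$n_j\gtrsim1+|j-p|,\qquad p/n_j\lesssim\min\{p,g_j\}.\tag{7}$$

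*Weights.* Define $\omega_j(y)=\prod_{i\ne j}(y_j-y_i)$. The monic polynomial $Q$ whose roots are the Chebyshev nodes satisfies $Q(z(\vartheta))=A\sin\vartheta\sin J\vartheta$ for a constant $A$. Hence $|Q'|\asymp|A|/J$ at the Chebyshev nodes, and $|Q|\asymp|A|p/J$ at the extra nodes. The distance from $w_j$ to each extra node other than itself is $\asymp pn_j$. In both cases, therefore,
$$|\omega_j(w)|\asymp(|A|/J)(pn_j)^4 .$$

Consider the box $|y_j-w_j|\le\beta p/n_j$, where $\beta=c/\ln(2p)$. By Eqs. (6) and (7), the relative change of $y_i-y_j$ in this box is
$$\lesssim\beta\min\{|i-j|^{-1},\ p\,|i-j|^{-2}\}.$$
The sum of these changes over $i\neq j$ is $\lesssim\beta\ln(2p)$, which is at most $\frac14$ for small $c$. Throughout the box, then, the nodes keep their order, none crosses a midpoint $(w_j+w_{j+1})/2$, and
$$|\omega_p(y)/\omega_j(y)|\asymp n_j^{-4}.\tag{8}$$

*Flow.* Put $m_j=\lceil m/n_j^3\rceil$. Then $m_p=m$, and $q=\sum_jm_j\lesssim m$ by Eq. (7). Solve
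$$\dot y_j=\frac m{m_j}\,\frac{\omega_p(y)}{\omega_j(y)},\qquad y(0)=w .$$
We have $\dot y_p=1$, and $|\dot y_j|\lesssim1/n_j$ by Eq. (8). So the solution stays in the box for a time $T\asymp p/\ln(2p)$. For every function $f$,
$$\sum_jm_j\dot y_jf(y_j)=m\,\omega_p(y)\,f[y_0,\dots,y_K].\tag{9}$$
The right side vanishes for polynomials of degree less than $K$.

*Normalization.* First, $J^3\lesssim mp\nu$. If $\nu\le J/2$, this follows from $p\ge\nu/2$ and $J^3\le m\nu^2$. Otherwise it follows from $J\le4p$, $J\le2\nu$ and $J\le m$.

Next, $y_j\lesssim p^2+pn_j$ and $y_j\lesssim J^2$. Using $m_j\le m/n_j^3+1$, we get
$$\sum_jm_j(p\nu+y_j)\lesssim mp\nu+J^3\lesssim mp\nu .$$
Set $x_j=(p\nu+y_j)/\Lambda$, where $\Lambda=Cmp\nu$. Choose $C$ so large that $\operatorname{Tr}X_s\le\frac12$ and $qx_{p+1}\le1$. Property 1 follows from Eq. (9) and from $\sum_jm_j|\dot y_j|\lesssim m$. Property 2 follows from $y_j\ge-p/2$, $|y_j-y_p|\lesssim J^2$ and $p\gtrsim\min\{\nu,J\}$.

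*Separation.* Let $\theta_\pm=(x_p(0)+x_{p\pm1}(0))/2$. For $\alpha=\theta_\pm/t$,
$$E_t(\rho_s\|\sigma)=\sum_jm_j(x_j-\theta_\pm)_++\text{const}.$$
No eigenvalue crosses either threshold, and only $x_p$ lies between them. The changes of $E_t$ over $[0,T]$ for the two choices therefore differ by $mT/\Lambda\gtrsim1/(\nu\ln(2\nu))$. One of the choices gives at least half of this amount.

Now let $\nu=1$, so that $p=1$, $T\asymp1$ and $\alpha\asymp1/\Lambda\asymp1/m$. By Eq. (9), the derivatives of $S(\rho_s)$ and $F(\rho_s,\sigma)$ have modulus $\asymp|\omega_p\,f[y_0,\dots,y_K]|$, with $f(y)=\ln(1+y)$ and $f(y)=(1+y)^{-1/2}$ respectively. The Stieltjes representations of these two functions give
$$|f[y_0,\dots,y_K]|=\int_0^\infty\frac{\psi(u)\,du}{\prod_j(1+y_j+u)},$$
with $\psi(u)=1$ and $\psi(u)=1/(\pi\sqrt u)$. Keeping only $u\le1$, the derivatives have modulus
$$\gtrsim\prod_{j\ne p}\frac{|y_j-y_p|}{2+y_j}.$$
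By Eq. (6), each factor is bounded below by a constant and equals $1-O((1+j)^{-2})$. So the product is $\gtrsim1$. The derivatives are continuous and thus keep their signs, and integration completes the proof. ∎

*What one run can see.*

**Lemma 6.** Consider a run on at most $k$ copies of $V\rho_sV^\dagger$ and $V\sigma V^\dagger$, with the states of Lemma 5 and a fresh Haar-random $V$. Its outcome distributions at $s=0$ and $s=T$ coincide if $k\le K$. In general their total variation distance is at most $C\sqrt{km}\,\mu^K$, where
$$\mu=C\,\frac{\sqrt k}m\max\Big\{\frac J\nu,\frac{J^2}{\nu^2}\Big\}.$$

**Proof.** Let $x_*=1-\operatorname{Tr}X_0$. The probability of any event has the form $f(X_s)$, where
$$f(X)=\operatorname{Tr}\big[O\,(X\oplus x_*)^{\otimes n}\big],\qquad n\le k,\quad\|O\|\le1 .$$
The state $\sigma$ commutes with $U\oplus1$ for every $q\times q$ unitary $U$. Hence $f$ is invariant under conjugation, and $f=P(\operatorname{Tr}X,\dots,\operatorname{Tr}X^k)$ for a polynomial $P$.

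Fix $s$ and put $\phi(x)=\sum_{l=1}^kl\,(\partial_lP)\,x^{l-1}$, with the derivatives evaluated at $X_s$. Then $\frac d{ds}f(X_s)=\sum_jm_j\dot x_j\phi(x_j)$. This vanishes if $k\le K$, by property 1. In general, property 1 lets us subtract the Taylor polynomial of $\phi$ at $x_p$ of degree $K-1$. This gives
$$\frac d{ds}f(X_s)=\sum_{j\ne p}m_j\dot x_j\,(x_j-x_p)^K\,\phi[x_j,\underbrace{x_p,\dots,x_p}_{K}].\tag{10}$$

Choose distinct basis indices $a_0,\dots,a_K$, where $a_0$ has eigenvalue $x_j$ and the others have eigenvalue $x_p$. Let $\partial_a$ be the mixed derivative in the matrix entries $(a_0,a_1),(a_1,a_2),\dots,(a_K,a_0)$.

No nonempty proper subset of these edges forms a closed walk. At a diagonal matrix, the derivative of $\operatorname{Tr}X^l$ along such a subset therefore vanishes. Counting closed walks shows that $\partial_a\operatorname{Tr}X^l$ is $l$ times the complete homogeneous symmetric polynomial of degree $l-1-K$ in the $K+1$ eigenvalues. That polynomial is the divided difference of $x^{l-1}$. By the chain rule,
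$$\partial_af(X_s)=\phi[x_j,x_p,\dots,x_p].$$

Keep $a_0$ fixed. Let $\mathcal D$ be the average of $\partial_a(X\oplus x_*)^{\otimes n}$, at $X=X_s$, over the $m!/(m-K)!$ choices of $a_1,\dots,a_K$. By the Cauchy–Schwarz inequality,
$$|\phi[x_j,x_p,\dots,x_p]|\le\|\mathcal D\|_1\le\|\mathcal D\,(\rho_s^{\otimes n})^{-1/2}\|_2 .$$
Each derivative is a sum of at most $k^{K+1}$ tensor products. Each product has $K+1$ off-diagonal matrix units and has $\rho_s$ in the other positions. After multiplication by $(\rho_s^{\otimes n})^{-1/2}$, every product has squared Hilbert–Schmidt norm $1/(x_jx_p^K)$. Products with different indices or positions are orthogonal. Hence, by property 2,
$$|\phi[x_j,x_p,\dots,x_p]|^2\le\frac{k^{K+1}}{x_j\,x_p^K\,(m/e)^K}\le Ckm\,(Ck)^K .$$
Insert this into Eq. (10) and integrate, using properties 1 and 2. ∎

### 2. Proof of Theorem 1 (performance guarantee)

Write $h=h_+$ and $\Phi=\Phi_h(r,k)$.

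*The data for $k\le r^2$.* The parameters of Algorithm 1 satisfy
$$h\le\ell\le J\le k,\qquad\ell\le\Phi,\qquad s_0\le r,\qquad\ell^2s_0=rh^2/6 .$$
By Lemma 1(a), the relative bias of $\widehat D(s)$ is at most $\delta$. The relative variance is at most one if $k\ge\kappa^2$, and at most $(\kappa^2/k)^{\kappa+1}\le e^{2\Phi}$ otherwise. By Chebyshev's inequality and a union bound, the true pair passes the test in line 4 with probability at least $2/3$. Since $M\lesssim s_0^2/\delta^2$, the cost is at most $r^Ce^{C\Phi}$.

Assume that the true pair passes. Any other accepted pair satisfies $|L_{\tau_a}(s)-L_{\tau'_a}(s)|\le5\delta$ on the grid. We have $|\partial_sL_{\tau_a}|\le1$ and $|\partial_aL_{\tau_a}|\le2s_0$. So the difference is at most $C\delta\le2^{-\ell/2}$ on all of $[0,s_0]\times[0,1]$. For $R\ge r$, Lemma 2 then gives
$$|G_{\tau_a}(s)-G_{\tau'_a}(s)|\le5\exp\big(-ch\sqrt{r/R}\big)\qquad(0\le s\le R),\tag{11}$$
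provided that the exponential is at most $\frac12$.

*Hockey-stick divergence.* Take $R=2rt$. Apply Lemma 3 with $q=2r$ and $\gamma=c\varepsilon/\ln(1/\varepsilon)$. Its second error term is at most $\varepsilon/2$ for small $c$. Since $h\gamma\asymp C_0\ln(1/\varepsilon)$, its first term is at most $\varepsilon/2$ for large $C_0$.

*Entropy.* Output $S(\rho')$ in line 4. By Eq. (5), with the sum taken over nonzero eigenvalues,
$$S(\rho)-\big(\ln R-1-G_\rho(R)\big)=\sum_n\Big[\lambda_n\ln\Big(1+\frac1{R\lambda_n}\Big)+\frac{\ln(1+R\lambda_n)}R\Big].$$
By concavity, the right side lies between $0$ and $\frac rR\big(1+\ln(1+R/r)\big)$. This is at most $\varepsilon/2$ for $R=Cr\ln(1/\varepsilon)/\varepsilon$, and the same holds for $\rho'$. For this $R$, the right side of Eq. (11) is at most $\varepsilon/2$ when $C_0$ is large.

*Fidelity.* Define the states
$$\Sigma_\pm=\frac12\begin{pmatrix}\rho&\pm\sqrt\rho\sqrt\sigma\\ \pm\sqrt\sigma\sqrt\rho&\sigma\end{pmatrix}.$$
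Their joint support has dimension at most $2r$, and $E_1(\Sigma_+\|\Sigma_-)=F(\rho,\sigma)$. Choose qubit states with $\langle u|v\rangle=2a-1$, and form the block row $Y=2^{-1/2}\big(\sqrt\rho\otimes|u\rangle,\ \sqrt\sigma\otimes|v\rangle\big)$. Then
$$Y^\dagger Y=a\Sigma_++(1-a)\Sigma_-,\qquad YY^\dagger=\tfrac12\big(\rho\otimes|u\rangle\langle u|+\sigma\otimes|v\rangle\langle v|\big).$$
These two states have the same nonzero spectrum, and the second can be prepared from one input copy. Run Algorithm 1 with it in place of $\tau_a$, and output $F(\rho',\sigma')$. The hockey-stick argument applies to the pair $(\Sigma_+,\Sigma_-)$.

*Hockey-stick divergence for $k>r^2$.* We may assume $k\le r^4$, because $\Phi_h(r,r^4)\le1$. Put $y_0=\sqrt k/(6t)$ and $\delta=\varepsilon^3e^{-\Phi}$. Use Lemma 1(b) to estimate $\det(I+iyH)$ to relative error $2\delta$ on a grid of mesh $\delta$ in $[0,y_0]$. Then fit a pair of rank at most $r$ as before. The cost is at most $r^Ce^{C\Phi}$.

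Let $\lambda_n$ be the nonzero eigenvalues of $H$. The function
$$\Theta_H(y)=\ln|\det(I+iyH)|^2=\sum_n\ln(1+y^2\lambda_n^2)$$
is $(1+t)$-Lipschitz and lies in $[0,(1+t)^2y^2]$. On success, the fitted operator $H'$ therefore satisfies $|\Theta_H-\Theta_{H'}|\lesssim\min\{\delta,y^2\}$ on $[0,y_0]$. Define
$$I_H(y)=\int_0^y\frac{\Theta_H(u)}{u^2}\,du=\sum_n|\lambda_n|\,\chi(y|\lambda_n|),\qquad\chi(x)=\int_0^x\frac{\ln(1+u^2)}{u^2}\,du .$$
Then $|I_H-I_{H'}|\lesssim\sqrt\delta$ on $[0,y_0]$. The function $\chi$ is analytic for $\operatorname{Re}x>0$, and integration along rays shows that it is bounded there. Equation (3) gives
$$|I_H(y)-I_{H'}(y)|\lesssim\delta^{\min\{1/2,\ y_0/(\pi y)\}}\qquad(y>0).\tag{12}$$

For $x>0$ we have $0\le\pi-\chi(x)\lesssim\ln(2+x)/x$. Since $H$ has rank at most $2r$, concavity gives
$$0\le\pi\|H\|_1-I_H(y)\lesssim\frac ry\ln\Big(2+\frac yr\Big),$$
and likewise for $H'$. Take $y=Cr\ln(1/\varepsilon)/\varepsilon$, so that these errors are at most $\varepsilon$. For this $y$ we have $\Phi y_0/y\asymp C_0\ln(1/\varepsilon)$. So the difference in Eq. (12) is at most $\varepsilon$ for large $C_0$ and small $\varepsilon_0$. The identity $E_t=\frac12(\|H\|_1+1-t)$ completes the proof. ∎

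### 3. Proof of Theorem 2 (lower bound)

Consider a protocol of cost $N<\sqrt d/5$. Replacing $k$ by $\min\{k,N\}$ does not decrease $\Phi$, so we may assume $k\le N$. We may also assume that $r$ is large, since $r\ge1/\varepsilon_0$ and $\varepsilon_0$ is chosen last.

*Parameters.* Take $m=\lfloor c_1r\rfloor$, with $c_1$ so small that $q+1\le r$ in Lemma 5. For $E_t$, take $\nu=c_2/(\varepsilon\ln(1/\varepsilon))$. For $F$ and $S$, take $\nu=1$. For small $c_2$ and $\varepsilon_0$, we have $1\le\nu\le r$, and the separation in Lemma 5 exceeds $2\varepsilon$.

Put $h=c_3\nu$ for a small constant $c_3$, which defines $c_0=c_2c_3$. Write $\Phi=\Phi_h(r,k)$ and
$$J_*=\min\big\{\kappa,\ h(r^2/k)^{1/4},\ h(r^2/k)^{1/2}\big\}.$$
Then $J_*=\kappa\le\Phi$ for $k\le\kappa^2$, and $J_*=\Phi$ otherwise. We claim that
$$e^\Phi\le CN^3r.\tag{13}$$
If $J_*<2$, then $\Phi<2$ because $\kappa\ge2$, and the claim is trivial. Otherwise set $J=\lfloor J_*\rfloor$. For small $c_3$ we have $J^3\le c_3^2r\nu^2\le m\nu^2$ and $J+4\le m$, so Lemma 5 applies.

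*One run.* For small $c_3$, the ratio in Lemma 6 satisfies
$$\mu\le\frac{\sqrt k}{er}\max\Big\{\frac{J_*}h,\frac{J_*^2}{h^2}\Big\}\le\frac1e .$$
For $k\le\kappa^2$ the middle expression equals $\sqrt k/(e\kappa)$. Since $K\ge J_*$, Lemma 6 bounds the total variation distance of one run by $C\sqrt{kr}\,e^{-\Phi/2}$. This includes the case $k<\kappa$, in which the distance is zero.

*All runs.* Give the protocol the pair $(V\rho_sV^\dagger,V\sigma V^\dagger)$, with $s\in\{0,T\}$ and a Haar-random $V$. An estimate to within $\varepsilon$ identifies $s$. So the two transcript distributions are at total variation distance at least $\frac13$.

Apply Lemma 4 to both distributions, and then couple the at most $N$ runs one at a time. This gives
$$\frac13\le\frac{4N^2}d+CN\sqrt{kr}\,e^{-\Phi/2}.$$
The first term is less than $\frac16$, and $k\le N$. This proves Eq. (13).

Finally, suppose $N\le r$. Then $k\le r$, so $\Phi\ge J_*\gtrsim r^{1/4}$, which contradicts Eq. (13) for large $r$. Hence $N>r$, and Eq. (13) gives $N\ge c\,e^{\Phi/4}$. ∎
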